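# Weight Decay and Spurious Attractors in Covariance Learning: the Exponent 2/3 for Low-Gain Neurons with Slightly Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** A network trained by the covariance rule usually has attractors that were never stored. We ask how slowly its weights may decay if it is to have none. Consider $n$ graded-response neurons of fixed gain $1<\beta\le1.2$ that learn up to $n^2$ unbiased random items, the weights being multiplied by $1-\varepsilon$ at each step. If $n^{-2/3}\log^2n\ll\varepsilon\ll1$, then with high probability every stable state represents a recent item, and a number of items of order $1/\varepsilon$ are recalled without error. If $\varepsilon$ is below $n^{-2/3}$ by a power of $\log n$, a spurious attractor exists, provided that the thresholds have a Gaussian dispersion of size $1/\log n$. The first statement allows this dispersion but does not need it. With such thresholds, the capacity without spurious attractors is $n^{2/3+o(1)}$ at the optimal decay rate, against $n^{1/3+o(1)}$ for batch learning.

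## 1 Introduction

The subject of this paper is the effect of weight decay on the false memories of an associative network.

A network that learns on-line has to forget. Akaho [3] sought the decay rate that keeps the largest number of recent items stable. He found a capacity of order $n/\log n$, a constant factor below that of batch learning. By this criterion decay is a cost.

The criterion examines the network only at the stored items. A user who presents an arbitrary cue also needs to know that the answer is one of those items. We therefore require that the network have no other attractor, and ask again for the optimal rate.

The comparison with batch learning is then reversed, and by a power of $n$. For unbiased items, graded neurons of gain $1<\beta\le 1.2$ and slightly random thresholds, batch learning holds $n^{1/3+o(1)}$ items, whereas learning with the optimal decay holds $n^{2/3+o(1)}$. Randomness of the thresholds is needed only for the upper bounds, and its size tends to zero.

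Section 2 describes the model and earlier work. Sections 3 and 4 state the theorems, and section 5 proves them.

## 2 Associative memory model

Spurious attractors have been studied since the unlearning experiments of Hopfield, Feinstein and Palmer [10]. For a fixed number of items, Amit, Gutfreund and Sompolinsky [4] found that mixtures of items become stable at a gain of about $2.17$. Unequal weights were examined numerically for up to four items in [19], and threshold-linear neurons in [17]. When the number of items is proportional to $n$, the replica method predicts states unrelated to any item, both without decay [5] and with it [15]. Rigorous work describes the minima near the items [6] and constructs mixtures [7]. We know of no earlier result that locates the first appearance of spurious attractors between these two regimes.

The items $s^0,\dots,s^{P-1}$ are independent and uniform on $\{-1,1\}^n$, and $\mu$ is the age of $s^\mu$. We assume $P\le n^2$ throughout. Starting from zero weights, the rule

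$$w_{ij}\leftarrow(1-\varepsilon)w_{ij}+s_is_j\qquad(i\ne j)\tag{1}$$

produces

$$w_{ij}=\sum_\mu\lambda_\mu s_i^\mu s_j^\mu\quad(i\neq j),\qquad w_{ii}=0,\tag{2}$$

with $\lambda_\mu=(1-\varepsilon)^\mu$. Batch learning corresponds to $\lambda_\mu=1$.

Recall follows the graded-response dynamics of Hopfield [9],

$$\frac{du_i}{dt}=-u_i+\frac1n\sum_jw_{ij}x_j+z_i,\qquad x_i=\varphi(u_i)=\tanh\beta u_i .\tag{3}$$

The *gain* $\beta>1$ is fixed. The thresholds $-z_i$ are independent $N(0,\sigma^2)$ variables, independent of the items and constant in time. We always assume $0\le\sigma\le1/\log n$.

The equilibria of (3) are the critical points of the energy

$$\mathcal E(x)=-\frac1{2n}\sum_{i,j}w_{ij}x_ix_j-z\cdot x+\frac1\beta\sum_i\int_0^{x_i}\operatorname{artanh}t\,dt .$$

We call an equilibrium *stable* if the Hessian of $\mathcal E$ is positive semidefinite, and an *attractor* if it is positive definite. Since $u$ stays bounded and $\mathcal E$ is analytic, every trajectory converges to an equilibrium [1]. For Lebesgue almost every initial state the limit is stable, by the stable manifold theorem (apply [13, Theorem 2] to the time-one map).

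## 3 Memory capacity and optimal decay rate

Put

$$x_c=\sqrt{1-1/\beta},\qquad\lambda_c=\frac{\operatorname{artanh}x_c}{\beta x_c},\qquad\kappa=\log\frac1{\lambda_c}.$$

Then $1/\beta<\lambda_c<1$. For $\beta=1.2$ we have $\kappa\approx0.122$.

Write $|\cdot|$ for the Euclidean norm and $o_\mu=x\cdot s^\mu/n$ for the *overlap* with item $\mu$. Fix a tolerance $0<\eta\le x_c/4$. A state $x$ *represents* item $\mu$ if $|x-ts^\mu|\le\eta\sqrt n$ for some $t$ with $|t|\ge x_c/2$. This forces $|o_\mu|\ge x_c/4$.

A stable equilibrium that represents no item is *spurious*. The capacity $M$ is zero if there is a spurious equilibrium. Otherwise it is the number of items represented by attractors. "With high probability" means with probability tending to 1 as $n\to\infty$.

**Theorem 1** *Let $1<\beta\le1.2$, $\lambda_\mu=(1-\varepsilon)^\mu$, $\varepsilon\to0$ and $P\ge1/\varepsilon$. The following hold with high probability.*

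*(a) If $\varepsilon n^{2/3}/\log^2n\to\infty$, there is no spurious equilibrium, and*

$$M=\frac{\kappa+o(1)}{\varepsilon}.$$

*In particular, almost every initial state converges to a state that represents an item.*

*(b) If $\sigma\ge n^{-1/20}$ and $\varepsilon\le n^{-2/3}(\sigma/\log n)^{13}$, there is an attractor whose overlap with every item is $O(n^{-1/6})$. Hence $M=0$.*

*Consequently, when $\sigma=n^{-o(1)}$, the optimal rate in (1) and the resulting capacity are*

$$1-\varepsilon_{\rm opt}=1-n^{-2/3+o(1)},\qquad M_{\rm opt}=n^{2/3+o(1)}.\tag{4}$$

**Theorem 2** *Let $1<\beta\le1.2$ and $\lambda_\mu=1$ for all $P$ items. The following hold with high probability.*

*(a) If $P=o(n^{1/3}/\log^{2/3}n)$, there is no spurious equilibrium and $M=P$.*

*(b) If $\sigma\ge n^{-1/20}$ and $P\ge n^{1/3}(\log n/\sigma)^{12}$, there is an attractor whose overlap with every item is $O(n^{-1/6})$.*

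Parts (a) include the case $\sigma=0$. Parts (b) hold for every fixed gain $\beta>1$.

The exponents have a simple heuristic explanation. A state spread over $K$ items is unstable, at a rate $1/K$, towards one of them. The chance correlations among these items have strength $\sqrt{K/n}$, and can hold the state in place once $K>n^{1/3}$.

In batch learning $K=P$. With decay, a stable state can be spread only over items whose weights are nearly the largest. This requires $\varepsilon K\lesssim\sqrt{K/n}$, that is, $K\lesssim1/(n\varepsilon^2)$. A single item, however, stays stable up to the much greater age $\kappa/\varepsilon$.

## 4 Recall of each item

For $\lambda>1/\beta$, let $x(\lambda)$ be the positive solution of $x=\tanh\beta\lambda x$. Thus $x(\lambda_c)=x_c$. The next theorem describes all the stable states.

**Theorem 3** *Under the assumptions of theorem 1(a) or theorem 2(a), the following hold with high probability, with error terms uniform over equilibria and items.*

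*(i) Every stable equilibrium satisfies $|x\mp x(\lambda_\mu)s^\mu|=o(\sqrt n)$ for some sign and some $\mu$ with $\lambda_\mu\ge\lambda_c-o(1)$.*

*(ii) Fix $\gamma>0$. For each $\mu$ with $\lambda_\mu\ge\lambda_c+\gamma$ and each sign, there is exactly one such equilibrium. It is an attractor, and*

$$\max_i|x_i\mp x(\lambda_\mu)s_i^\mu|=o(1).$$

Forgetting is therefore abrupt. Up to age $(\kappa-o(1))/\varepsilon$, every component of an item is recalled with the correct sign. Beyond age $(\kappa+o(1))/\varepsilon$, the item has no stable state.

## 5 Proof of theorems

We derive the theorems from two results on arbitrary weights $1=\lambda_0\ge\lambda_1\ge\dots>0$. Put

$$\delta_\mu=\frac1{\lambda_\mu}-1,\qquad N(\rho)=\#\{\mu:\delta_\mu\le\rho\},\qquad D(\rho)=\sum_\mu\frac{\rho}{\rho+\delta_\mu}.$$

**Theorem 4** *Let $1<\beta\le1.2$. Suppose that some $\rho=\rho_n\in[n^{-1/3},1/\log n]$ satisfies*

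$$N(\rho)=O(1/\rho),\qquad D(\rho)=o(n\rho^2/\log^2n).\tag{5}$$

*Then (i) and (ii) of theorem 3 hold with high probability.*

**Theorem 5** *Let $\beta>1$ and $n^{-1/20}\le\sigma\le1/\log n$. Suppose that*

$$N(n^{-1/3})\ge n^{1/3}(\log n/\sigma)^{12}.$$

*Then with high probability there is an attractor with $\max_\mu|o_\mu|=O(n^{-1/6})$.*

Below, $C$ denotes constants independent of $n$, and $n$ is large. By Hoeffding's inequality, $\max_{\mu\ne\nu}|s^\mu\cdot s^\nu|=o(n)$ with high probability.

### 5.1 Equations for the overlaps

Let $S$ be the matrix with columns $s^\mu$ and rows $s_i$. Let $\Lambda=\operatorname{diag}(\lambda_\mu)$ and $\alpha=\sum_\mu\lambda_\mu/n$, so that the matrix $(w_{ij}/n)$ equals $S\Lambda S^T/n-\alpha I$.

Let $\psi:\mathbb R\to(-1,1)$ be the inverse of $x\mapsto\beta^{-1}\operatorname{artanh}x+\alpha x$. It is odd and increasing, and

$$|\psi-\varphi|\le\alpha\beta,\qquad\psi'=\frac{\beta(1-\psi^2)}{1+\alpha\beta(1-\psi^2)}.\tag{6}$$

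Let $\Psi$ be a primitive of $\psi$. For $m\in\mathbb R^P$ put $\|m\|^2=\sum_\mu m_\mu^2/\lambda_\mu$ and

$$F(m)=\frac12\|m\|^2-\frac1n\sum_i\Psi(s_i\cdot m+z_i).$$

The relations $m_\mu=\lambda_\mu o_\mu$ and $x_i=\psi(s_i\cdot m+z_i)$ give a bijection between equilibria and critical points of $F$.

With $R=\operatorname{diag}\psi'(s_i\cdot m+z_i)$, the Hessians of $\mathcal E$ and $F$ are

$$R^{-1}-S\Lambda S^T/n\qquad\text{and}\qquad\Lambda^{-1}-S^TRS/n .$$

Each is positive semidefinite exactly when $R^{1/2}S\Lambda^{1/2}$ has operator norm at most $\sqrt n$, and positive definite exactly when the inequality is strict. We may therefore work with $F$.

### 5.2 Absence of spurious states

For numbers $d_\mu\ge1$, put $\|v\|_d^2=\sum_\mu d_\mu v_\mu^2$. In this subsection $E$ averages over a fresh row $s$ and a fresh scalar $z\sim N(0,\sigma^2)$.

**Lemma 1** *Let $D=\sum_\mu1/d_\mu\le n$, and let $f$ be bounded by $C$ and $C$-Lipschitz. With probability at least $1-n^{-10}$, for all $\|m\|_d\le2$, all $v$ and $j=1,2$,*

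$$\Big|\frac1n\sum_if(s_i\cdot m+z_i)(s_i\cdot v)^j-Ef(s\cdot m+z)(s\cdot v)^j\Big|\le\Delta\|v\|_d^j,$$

*where $\Delta=C\log n\,\sqrt{(D+\log n)/n}$.*

*Proof.* Take $\|v\|_d\le1$. Let $[y]$ be $y$ clipped to $[-T,T]$, where $T=4\sqrt{\log n}$. The maps $(y_1,y_2)\mapsto f(y_1+z_i)[y_2]^j$ are bounded by $CT^2$ and are $CT^2$-Lipschitz.

Maurer's contraction inequality [14] bounds the Rademacher average of $L$-Lipschitz functions of a vector-valued class by $\sqrt2L$ times the average with an independent sign on each coordinate. For independent signs $\epsilon_i$, the Cauchy–Schwarz inequality shows that $\sup_{\|v\|_d\le2}n^{-1}\sum_i\epsilon_is_i\cdot v$ has mean at most $2\sqrt{D/n}$. Symmetrization and the bounded differences inequality now prove the lemma with $[s\cdot v]$ in place of $s\cdot v$.

To remove the clipping, we use the covariance estimate for subgaussian vectors [12, Theorem 9]. Applied to the vector $(s_\mu/\sqrt{d_\mu})_\mu$, whose covariance has norm at most 1 and trace $D$, it gives

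$$\sup_{\|v\|_d\le1}\Big|\frac1n\sum_i(s_i\cdot v)^2-|v|^2\Big|\le C\sqrt{\frac{D+\log n}{n}}\tag{7}$$

with probability at least $1-n^{-11}$. Now $|y^j-[y]^j|\le y^2-[y]^2$. For $y=s\cdot v$ the right side has mean $O(n^{-2})$. Its empirical mean is at most $\Delta$, by (7) and the clipped estimate with $f=1$. □

**Proof of theorem 4.** For $r\ge\rho$ we have $D(r)\le(r/\rho)D(\rho)$. Hence $\alpha=D(1)/n=o(\log^{-3}n)$. By (6), the function $\bar\psi(y)=E\psi(y+z)$ converges uniformly to $\varphi$, together with its first three derivatives.

Apply lemma 1 to $f=\psi,\psi'$ and

$$d_\mu=1+\delta_\mu/r,$$

where $r=1$ or $r\in\{\rho,2\rho,4\rho,\dots\}\cap[\rho,4]$. Apply it also after resetting $d_\mu$ to 1 at any one or two indices. There are $O(n^4\log n)$ cases, so all the estimates hold together with high probability. By (5),

$$\Delta=o(r)\quad\text{uniformly in these cases.}\tag{8}$$

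For $r=1$ without resetting, $\|\cdot\|_d=\|\cdot\|$.

Let $m$ correspond to a stable equilibrium. By (7),

$$\|m\|^2=\frac1n\sum_ix_i\,s_i\cdot m\le(1+o(1))\|m\|,$$

so $\|m\|\le1+o(1)$. Put $h=s\cdot m$ and

$$\chi=E\bar\psi'(h),\qquad g=\Lambda^{-1}m-E\bar\psi(h)s,\qquad H=\Lambda^{-1}-E\bar\psi'(h)ss^T .$$

For each of the above norms with $\|m\|_d\le2$, criticality and stability give

$$|g\cdot v|\le\Delta\|v\|_d,\qquad v^THv\ge-\Delta\|v\|_d^2\qquad\text{for all }v.\tag{9}$$

Taking for $v$ the coordinate vector $e_0$ of the newest item, we obtain

$$\chi\le1+\Delta.\tag{10}$$

*Step 1: a test on two components.* Let $U$ be uniform on $[-1,1]$, and let $V$ have density $\frac34(1-t^2)$ there. For a uniform sign $\epsilon$ and a smooth function $f$, integration gives

$$E\,\epsilon f(\epsilon)=Ef'(U),\qquad Ef(\epsilon)-Ef(U)=\tfrac13Ef''(V).$$

Let $h^\mu$ and $h^{\mu\nu}$ denote $h$ with the indicated signs replaced by independent copies of $U$. Then

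$$g_\mu=m_\mu\big(1+\delta_\mu-E\bar\psi'(h^\mu)\big)=m_\mu\big(1+\delta_\mu-\chi-\tfrac13A_\mu m_\mu^2\big),\tag{11}$$

$$H_{\mu\mu}=1+\delta_\mu-\chi,\qquad H_{\mu\nu}=B_{\mu\nu}m_\mu m_\nu\quad(\mu\ne\nu).$$

Here $A_\mu$ is an average of $-\bar\psi'''$, and $B_{\mu\nu}=-E\bar\psi'''(h^{\mu\nu})$.

The identity $-\varphi'''=2\beta\varphi'(3\varphi'-2\beta)$ and Jensen's inequality give, for any random variable $X$,

$$-\tfrac23\beta^3\le-\varphi'''\le2\beta^3,\qquad-E\varphi'''(X)\ge2\beta p(3p-2\beta),\quad p=E\varphi'(X).\tag{12}$$

Suppose that a pair $\mu,\nu$ satisfies

$$E\varphi'(h^{\mu\nu})\ge1-o(1).\tag{13}$$

Since $1<\beta\le1.2$, (12) then yields

$$2B_{\mu\nu}-\tfrac13(A_\mu+A_\nu)\ge\tfrac43\beta(9-6\beta-\beta^2)-o(1)\ge0.4 .$$

Let $|m_\mu|\ge|m_\nu|>0$, and put $\tau=m_\nu^2/m_\mu^2$ and $v=\tau m_\mu e_\mu-m_\nu e_\nu$. By (11),

$$v^THv=\tau^2m_\mu g_\mu+m_\nu g_\nu-m_\nu^4\big(2B_{\mu\nu}-\tfrac13(A_\mu+A_\nu)\big).$$

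Thus (9) and (13) imply

$$0.4\,m_\nu^4\le\Delta(d_\mu m_\mu^2+d_\nu m_\nu^2)+\tau^2m_\mu g_\mu+m_\nu g_\nu .\tag{14}$$

*Step 2: the second largest component is $o(1)$.* From now on $\mu$ and $\nu$ index the largest and second largest components of $m$ in absolute value. Suppose that $|m_\nu|$ stays bounded away from zero along a subsequence. Since

$$|o_\mu|+|o_\nu|\le\max_\pm\frac1n\sum_i|s_i^\mu\pm s_i^\nu|=1+o(1),$$

we have $|m_\nu|\le\frac12+o(1)$.

Consider the even function

$$p(t)=E\varphi'(h^\mu-m_\nu s_\nu+t).$$

By (9) with $r=1$ and $v=m_\mu e_\mu$, and by (11), we have $p(m_\nu)\ge1-o(1)$.

Suppose that the minimum of $p$ on $[-|m_\nu|,|m_\nu|]$ is attained at an interior point, which we may take to be $t_0\ge0$. Then $p'(t_0)=0$ and $p''(t_0)\ge0$, so (12) gives $p(t_0)\le2\beta/3$. As $p''\le2\beta^3/3$, it follows that

$$p(m_\nu)\le\tfrac23\beta+\tfrac13\beta^3m_\nu^2\le0.944+o(1),$$

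which is impossible. Hence $p\ge1-o(1)$ on the whole interval, and averaging over it gives (13). Now (14) with $r=1$ gives $m_\nu=o(1)$, a contradiction.

*Step 3: the remaining components have total mass $o(1)$.* Let $\sum'$ run over the indices other than $\mu,\nu$, and let $m'$ be the corresponding part of $m$. Put

$$w={\sum}'m_j^2,\qquad q={\sum}'m_j^4,\qquad b={\sum}'\delta_jm_j^2 .$$

Step 2 gives $q=o(1)$, and (11) gives

$$g\cdot m'=b+(1-\chi)w+O(q).\tag{15}$$

Suppose that $w$ stays bounded away from zero along a subsequence. Then (15) and (9) with $r=1$ give $\chi\ge1-o(1)$. All components except $m_\mu$ are $o(1)$, so (13) holds uniformly for pairs not containing $\mu$.

Let $r$ be the smallest of $\rho,2\rho,4\rho,\dots$ with $b\le r$. Since $b\le2$, we have $r\le4$. Use the norm with this $r$ and with $d_\mu=d_\nu=1$. It satisfies $\|m\|_d^2\le|m|^2+1\le4$.

Order the nonzero components other than $m_\mu$ by decreasing absolute value, and add (14) over consecutive pairs. The left sides add to $0.4q$. The first terms on the right add to at most $2\Delta\|m\|_d^2$. The other terms add to $g\cdot v$ for a vector with $|v_j|\le2|m_j|$. By (8) and (9),

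$$q\le C\Delta=o(r).\tag{16}$$

Substituting (9), (10) and (16) in (15) gives $b=o(r)$. If $r>\rho$, minimality would give $b>r/2$. Therefore $r=\rho$.

The components with $\delta_j>\rho$ thus contribute at most $b/\rho=o(1)$ to $w$. By the Cauchy–Schwarz inequality,

$$q\ge\frac{(w-o(1))^2}{N(\rho)}\ge\frac{\rho}{C}.$$

This contradicts (16), so $w=o(1)$.

*Step 4: proof of (i).* Identity (15) remains valid when $\nu$ is included in the sums. Together with steps 2 and 3, it gives $\|m-m_\mu e_\mu\|=o(1)$.

By (10), $\varphi'(m_\mu)\le1+o(1)$, that is, $|\varphi(m_\mu)|\ge x_c-o(1)$. By (9), $m_\mu=\lambda_\mu\varphi(m_\mu)+o(1)$. The function $t/\varphi(t)$ is strictly increasing for $t>0$, and equals $\lambda_c$ where $\varphi(t)=x_c$. Hence

$$\lambda_\mu\ge\lambda_c-o(1),\qquad|\varphi(m_\mu)|=x(\lambda_\mu)+o(1).$$

Finally, (6), (7) and $|z|=o(\sqrt n)$ give $|x-\varphi(m_\mu)s^\mu|=o(\sqrt n)$.

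*Step 5: proof of (ii).* Let $\lambda_\mu\ge\lambda_c+\gamma$ and $m^\circ=\pm\lambda_\mu x(\lambda_\mu)e_\mu$. Then $\varphi'(m^\circ_\mu)\le1-2c_0$ for some $c_0=c_0(\beta,\gamma)>0$. By the inequalities of Hölder and Khintchine,

$$E\bar\psi'(s\cdot m)(s\cdot v)^2\le\big(1-2c_0+C|m-m^\circ|+o(1)\big)|v|^2 .$$

Lemma 1 therefore shows that $F$ is $c_0$-strongly convex for $\|\cdot\|$ on a ball of fixed radius about $m^\circ$. It also bounds the dual norm of $\nabla F(m^\circ)$ by

$$C\big(\alpha+\sigma+\log n\sqrt{\alpha+(\log n)/n}\big)=o(\log^{-1/2}n).$$

So the ball contains exactly one critical point $m$. It is an attractor, and $\|m-m^\circ\|=o(\log^{-1/2}n)$. By step 4, every stable equilibrium belonging to this item and sign lies in the ball.

Let $m^{(i)}$ minimize, over the same ball, the function $F$ with its $i$-th summand deleted. It is independent of $s_i$. The dual norm of $s_i$ is $\sqrt{n\alpha}$, so strong convexity gives

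$$\|m-m^{(i)}\|\le\frac1{c_0}\sqrt{\frac\alpha n},\qquad|s_i\cdot(m-m^{(i)})|\le\frac\alpha{c_0}.$$

With high probability, Hoeffding's inequality gives $|s_i\cdot(m^{(i)}-m^\circ)|\le C\sqrt{\log n}\,|m^{(i)}-m^\circ|$ for all neurons, items and signs. Also $\max_i|z_i|=o(1)$. Hence $s_i\cdot m+z_i=m^\circ_\mu s_i^\mu+o(1)$ uniformly, which proves (ii). □

### 5.3 Existence of a spurious attractor

The main tool says that adding a small multiple of an independent item to the thresholds has almost the same effect as dilating the threshold vector. It applies to any Lipschitz function, and so to a minimum energy, with no information about the minimizer. The proof adapts the Gaussian interpolation of Maurey and Pisier [16].

**Lemma 2** *Let $f:\mathbb R^n\to\mathbb R$ satisfy $|f(y)-f(y')|\le n^{-1}\sum_i|y_i-y_i'|$. Let $z\sim N(0,\sigma^2I)$, and let $s^1,\dots,s^k$ be uniform sign vectors, all independent. For every fixed $c\in\mathbb R^k$ with $|c|\le\sigma$, and $1\le u\le n$, with probability at least $1-3e^{-u}$,*

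$$\Big|f\Big(z+\sum_jc_js^j\Big)-f\Big(\Big(1+\frac{|c|^2}{2\sigma^2}\Big)z\Big)\Big|\le C\Big(|c|\sqrt{\frac un}+\frac{|c|^4}{\sigma^3}\Big).$$

*The constant $C$ is absolute.*

*Proof.* By approximation we may take $f$ smooth, with $|\partial_if|\le1/n$. Put $b=|c|>0$ and $y=b^{-1}\sum_jc_js^j$. The coordinates of $y$ are independent and symmetric, have variance 1, and are subgaussian with an absolute constant. For $0\le t\le b$ let

$$X_t=z+ty,\qquad r_t=\sqrt{\frac{\sigma^2+b^2}{\sigma^2+t^2}},\qquad\xi_t=\frac{\sigma^2y-tz}{\sigma^2+t^2}.$$

The derivative of $r_tX_t$ is $r_t\xi_t$, so

$$f(X_b)-f(r_0z)=\int_0^bY_t\,dt,\qquad Y_t=r_t\nabla f(r_tX_t)\cdot\xi_t .\tag{17}$$

Consider one coordinate, and omit its index and the subscript $t$. For a measurable function $\phi$ with $|\phi|\le1$, let $G(a)=E\phi(z+a)$. Then $|G'''|\le C/\sigma^3$ and $E\,z\phi(z+a)=\sigma^2G'(a)$. Hence

$$E\,\xi\phi(X)=\frac{\sigma^2}{\sigma^2+t^2}\,E\big[yG(ty)-tG'(ty)\big].$$

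By Taylor's formula, both $E\,yG(ty)$ and $tEG'(ty)$ equal $tG'(0)+O(t^3/\sigma^3)$. Taking the supremum over $\phi$ gives

$$E\big|E[\xi\mid X]\big|\le Cb^3/\sigma^3.\tag{18}$$

For $|a|\le a_0\le1$ we have

$$E[e^{a\xi}\mid X]\le1+a_0\big|E[\xi\mid X]\big|+a_0^2E[\xi^2e^{|\xi|}\mid X].\tag{19}$$

Also $E\xi^2e^{|\xi|}\le C$, because $|\xi|\le|y|+|z|/\sigma$.

Given the vector $X_t$, the coordinates of $\xi_t$ are independent, and their coefficients in $Y_t$ are fixed numbers of size at most $2/n$. Let $0<\theta\le n/2$, and use (19) with $a_0=2\theta/n$. Its right side depends on only one coordinate of $X_t$, so the expectation of the product factorizes. By (18),

$$Ee^{\pm\theta Y_t}\le\exp\big(C\theta b^3/\sigma^3+C\theta^2/n\big).$$

By Jensen's inequality the same bound holds for $b^{-1}\int_0^bY_t\,dt$. Markov's inequality with $\theta=\sqrt{un}/2$ now gives the required bound for (17), with probability at least $1-2e^{-u}$.

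Finally, $r_0=1+b^2/(2\sigma^2)+O(b^4/\sigma^4)$, and $n^{-1}\sum_i|z_i|\le C\sigma$ with probability at least $1-e^{-n}$. This allows us to replace $r_0$ by $1+b^2/(2\sigma^2)$. □

**Proof of theorem 5.** Put

$$\ell=\frac{\log n}\sigma,\qquad a=\sigma n^{-1/6},\qquad k=\lceil\ell^5\rceil,\qquad\vartheta=a\sqrt{\frac{\log n}n}.$$

The assumptions on $\sigma$ imply $k\log n=o(n)$ and

$$\frac{a^4}{\sigma^3}\le\vartheta,\qquad n^{-1/3}a^2\le\vartheta,\qquad\frac{\log^2n}{n\sigma}\le\vartheta,\qquad\frac{\log n}{\sqrt n}=o(a).\tag{20}$$

Let $m$ minimize $F$ on the box $[-a,a]^P$, and let $F^*$ be the minimum. We shall prove that $m$ is an interior point.

Choose $\lceil6k/a^2\rceil$ disjoint groups of $k$ items each, all with $\delta_j\le n^{-1/3}$. They contain at most $n^{1/3}\ell^{12}=o(n)$ items, so the choice is possible. For a group $J$, let $S_J$ be the corresponding columns of $S$.

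For $\mu\notin J$ and $y\in\mathbb R^n$, define

$$Z(y)=\min_{v}\Big\{\frac12\|v\|^2-\frac1n\sum_i\Psi(s_i\cdot v+y_i)\Big\},$$

where $v$ ranges over the points of the box that vanish on $J\cup\{\mu\}$. The function $Z$ is independent of $z$, $S_J$ and $s^\mu$. Since $\Psi$ is convex and $|\Psi'|\le1$, it is concave and satisfies the hypothesis of lemma 2. Hence

$$\Gamma_{J,\mu}(p)=\frac p2+Z\Big(\Big(1+\frac p{2\sigma^2}\Big)z\Big)$$

is concave in $p$, and

$$\Gamma_{J,\mu}(0)\ge F^*.\tag{21}$$

If $m$ were on the boundary, steps 1 and 2 below would put $\Gamma_{J,\mu}(p)$ at most slightly above $F^*$ for some $p\in[a^2,2a^2]$. Step 3 puts $\Gamma_{J,\mu}(2a^2)$ much further above $F^*$. Together with (21), this will contradict concavity.

*Step 1: most groups carry little mass.* Put $x_i=\psi(s_i\cdot m+z_i)$. Moving a component of $m$ towards zero stays in the box, so minimality gives $|m_j|\le|o_j|$.

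By (7), with high probability the matrix formed by all the chosen columns has squared norm at most $2n$. The sum of $m_j^2$ over these columns is then at most 2. Call $J$ *light* if $|m_J|^2\le a^2/k$. At least two thirds of the groups are light.

*Step 2: the energy at a boundary point.* We claim that, with high probability, for all $J$, all $\mu\notin J$, both signs and all $c\in\mathbb R^J$ with $|c|^2\le a^2/k$,

$$\Big|Z(z\pm as^\mu+S_Jc)-Z\Big(\Big(1+\frac{a^2+|c|^2}{2\sigma^2}\Big)z\Big)\Big|\le C\vartheta.\tag{22}$$

First condition on $s^\mu$ and apply lemma 2 to $Z(\,\cdot\pm as^\mu)$. Use $u=Ck\log n$ and an $n^{-2}$-net of the ball of vectors $c$. This replaces $z+S_Jc$ by $tz$, where $t=1+|c|^2/(2\sigma^2)$. The error is at most

$$C\frac a{\sqrt k}\sqrt{\frac{k\log n}n}+C\frac{a^4}{\sigma^3}\le C\vartheta .$$

Next apply lemma 2 to the Gaussian vector $tz$ and the single item $s^\mu$. Use $u=C\log n$ and an $n^{-2}$-net of $t\in[1,2]$. This replaces $tz\pm as^\mu$ by $(t+a^2/(2t\sigma^2))z$, again with error $C\vartheta$.

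The last factor differs from the one in (22) by $O(a^4/\sigma^4)$, which changes $Z$ by $O(\vartheta)$. The Lipschitz property extends both estimates from the nets to all values, and a union bound over $J$ and $\mu$ proves (22).

Suppose now that $J$ is light and $|m_\mu|=a$. Then $\mu\notin J$. Put $p=a^2+|m_J|^2\in[a^2,2a^2]$. Since every weight is at most 1,

$$F^*\ge\frac p2+Z(z+m_\mu s^\mu+S_Jm_J)\ge\Gamma_{J,\mu}(p)-C\vartheta.\tag{23}$$

*Step 3: a group gains energy from the thresholds.* Call $J$ *good* if

$$F^*\le\Gamma_{J,\mu}(2a^2)-\vartheta\sqrt{\log n}\qquad\text{for every }\mu\notin J.\tag{24}$$

We show that each group is good with probability $1-o(1)$, uniformly in the group.

Consider the modified law under which

$$z=z'+S_J\zeta,\qquad z'\sim N(0,\sigma^2I_n),\qquad\zeta\sim N(0,\omega^2I_k),\qquad\omega^2=\frac{\log^2n}{kn},$$

with $S,z',\zeta$ independent. Given $S$, its relative entropy with respect to the true law is at most $\omega^4\operatorname{tr}\big((S_J^TS_J)^2\big)/(4\sigma^4)$. This follows from the formula for Gaussian laws and $t-\log(1+t)\le t^2/2$.

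The trace has mean at most $2kn^2$. The relative entropy of the joint laws of $(S,z)$ is therefore at most $\ell^4/(2k)=o(1)$. By Pinsker's inequality, it suffices to prove (24) under the modified law.

Put $\tilde c=\sqrt2a\,\zeta/|\zeta|$ and $c=\tilde c-\zeta$. With high probability,

$$|\zeta|=(1+o(1))\frac{\log n}{\sqrt n},\qquad\max_j|\zeta_j|\le\frac{|\zeta|}{\sqrt2}.$$

Then $c$ lies in the box and $|c|=\sqrt2a-|\zeta|$. By (20),

$$\frac12\sum_{j\in J}\frac{c_j^2}{\lambda_j}\le a^2-\sqrt2a|\zeta|+C\vartheta.\tag{25}$$

Let $t=1+a^2/\sigma^2$. Condition on $\zeta$ and apply lemma 2 twice, with $u=C\log n$. With high probability, for all $\mu\notin J$,

$$Z(z+S_Jc)=Z(z'+S_J\tilde c)=Z(tz')+O(\vartheta),$$

$$Z(tz)=Z(tz'+tS_J\zeta)=Z(tz')+O(\vartheta+|\zeta|^2/\sigma).$$

By (20) the two left sides differ by $O(\vartheta)$.

Now take the point of the box with components $c$ on $J$, zero at $\mu$, and optimal values elsewhere. By (25),

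$$F^*\le a^2+Z(tz)-\sqrt2a|\zeta|+C\vartheta=\Gamma_{J,\mu}(2a^2)-(\sqrt2+o(1))\,\vartheta\sqrt{\log n}.$$

This proves (24). By Markov's inequality, with high probability under the true law more than half of the groups are good.

*Step 4: the minimizer is interior.* Some group $J$ is both light and good. Suppose that $|m_\mu|=a$ for some $\mu$, and let $p\in[a^2,2a^2]$ be as in step 2. Concavity, (21) and (24) give

$$\Gamma_{J,\mu}(p)\ge F^*+\tfrac12\vartheta\sqrt{\log n}.$$

This contradicts (23). Hence $m$ is a local minimum of $F$, and $x$ is a stable equilibrium.

The equilibrium equation says that a smooth map of $x$, determined by $S$, takes the value $z$. By Sard's theorem, $z$ is almost surely a regular value. The Hessian is thus nonsingular, and $x$ is an attractor.

*Step 5: the overlaps.* Define $Z$ as before, with $J$ empty. The concave function $t\mapsto Z(z+ts^\mu)$ has supergradient $-o_\mu$ at $t=m_\mu\in[-a,a]$.

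By lemma 2, with high probability its values at $\pm a$ and $\pm2a$ are within $C(\vartheta+a^2/\sigma)$ of $Z(z)$, for every $\mu$. The supergradient lies between the slopes of the chords over $[a,2a]$ and $[-2a,-a]$. Therefore

$$|o_\mu|\le C(\vartheta/a+a/\sigma)=O(n^{-1/6}).\qquad\square$$

### 5.4 Proof of theorems 1–3

For exponential decay, $\delta_\mu\ge\varepsilon\mu$. Take $\rho=\min(\sqrt\varepsilon,1/\log n)$. Then

$$N(\rho)\le1+\frac\rho\varepsilon\le\frac2\rho,\qquad D(\rho)\le1+\frac\rho\varepsilon\sum_{\mu=1}^{P}\frac1\mu\le\frac{C\log n}\rho .$$

The assumption of theorem 1(a) gives $n\rho^3/\log^3n\to\infty$, so (5) holds.

For batch learning, $N(\rho)=D(\rho)=P$. Under the assumption of theorem 2(a), condition (5) holds with $\rho=\min(1/P,1/\log n)$.

Theorem 4 now gives theorem 3. Since the items are nearly orthogonal, each stable equilibrium represents exactly one item. Counting the items with $\lambda_\mu\ge\lambda_c\pm\gamma$, and letting $\gamma\to0$, proves both parts (a).

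Theorem 2(b) is a special case of theorem 5. For theorem 1(b), we have $\delta_\mu\le4\varepsilon\mu$ when $\varepsilon\mu$ is small. Hence

$$N(n^{-1/3})\ge\frac{n^{-1/3}}{4\varepsilon}\ge n^{1/3}(\log n/\sigma)^{12},$$

and theorem 5 applies.

For (4), it remains to show that $M=O(1/\varepsilon)$ whenever $\varepsilon\ge n^{-2/3-o(1)}$. In this range $\alpha\le n^{-1/3+o(1)}$, so every equilibrium has $\|m\|\le2$, as in section 5.2. Apply lemma 1 with $d_j=1/\lambda_j$, except that $d_\mu=1$. Uniformly over equilibria and items,

$$|o_\mu|\le|E\,s_\mu\bar\psi(s\cdot m)|+o(1)\le\beta\lambda_\mu|o_\mu|+o(1).$$

A represented item must therefore have $\lambda_\mu\ge1/\beta-o(1)$, and there are $O(1/\varepsilon)$ such items. □

## 6 Conclusion

For unbiased items, gain $1<\beta\le1.2$ and a small threshold dispersion $\sigma=n^{-o(1)}$, we have found the exponent of the optimal decay rate when spurious attractors are forbidden. Decay raises the capacity from $n^{1/3+o(1)}$ to $n^{2/3+o(1)}$.

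Akaho [3], Mézard, Nadal and Toulouse [15], and Karandashev, Kryzhanovsky and Litinskii [11] studied weights of the form (2), and found that forgetting lowers the capacity by a constant factor. Their criterion is the stability of the items themselves, so there is no conflict with the present result.

Several ideas in the proofs have earlier sources. Excluding false minima by a direction of negative curvature is familiar from tensor decomposition and dictionary learning [8, 18]. Here it is combined with the observation that stability confines a spread state to the youngest items, which in turn sharpens the concentration estimate. Local convexity near an item goes back to [6]. The energy gained by a group from random thresholds is in the spirit of the random-field arguments of [2].

We have not proved the upper bounds for exactly zero thresholds, and a gap of logarithmic factors remains when $\sigma=1/\log n$. The bound $1.2$ on the gain comes from our estimates, although the mixtures of [4] suggest that it cannot be raised beyond about $2.17$. The optimization is over the rate in rule (1), and not over all profiles $\lambda_\mu$. The corresponding exponent for sparse coding is left for future work.
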